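# Distributed Global Pose Synchronization of Underactuated Rigid Bodies on SE(3): An Exact Condition for Finite-Time Convergence on Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pose synchronization of heterogeneous free rigid bodies whose actuators may be few and one-way. The bodies are called *jointly stoppable* if, starting close together and nearly at rest, they can be braked in open loop without drifting apart. For known body models and a strongly connected directed graph, we prove that this condition is necessary and sufficient for the existence of a distributed hybrid feedback that makes synchronized rest globally asymptotically stable with finite-time convergence. The feedback uses relative poses, each body's own velocity, three communicated scalars and a designated spanning tree. The condition holds for arbitrary inertias when each body has three reversible torques, or two nondegenerate ones, and a single one-way thruster through its center of mass. For bodies with proportional inertia tensors and one matched reversible actuator each, it reduces to an explicit algebraic test. In these two cases no body can be stabilized at a fixed pose, and strong connectivity is necessary.

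## 1. Introduction

Teams of spacecraft and robots often have to agree on an attitude and a position using information from their neighbors. Continuous laws on $\mathrm{SE}(3)$ achieve this for restricted initial conditions (Hatanaka et al., 2012; Thunberg et al., 2016). The topology of the rotation group prevents continuous time-invariant feedback from giving global asymptotic stability (GAS). Hybrid feedback removes this obstacle for attitude synchronization on trees (Mayhew et al., 2012; Boughellaba et al., 2025). The work closest to ours is Lin et al. (2026). Its first main theorem establishes GAS of synchronized rest for heterogeneous, fully actuated bodies on an undirected tree. Its conclusion proposes underactuated bodies and directed graphs as the next problem.

For underactuated networks, Roza et al. (2015) treat rendezvous of thrust-propelled bodies, where agreement of attitudes is not required. For a single body, there are classical controllability results (Bonnard, 1981; Crouch, 1984; Keraï, 1995; Manikonda and Krishnaprasad, 2002) and local stabilizers built from repeated maneuvers (Bullo et al., 2000). Prieur et al. (2007) turn asymptotic controllability into hybrid stabilization, using feedback of the entire state.

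One could try to let each body stabilize itself at the pose of a neighbor. This fails for a body with a single thruster, which cannot be stabilized at any fixed pose. Synchronization, however, leaves the common pose free. The group may slowly travel a large loop together, and along that loop each body can correct errors that it cannot correct in place. Gaining controllability along a loop is the return method of Coron (1992); see also Sontag (1992, 1995). We apply it to a network and coordinate the loop through exchanges between neighbors.

*Contributions:*

1. On every strongly connected digraph, we obtain GAS with finite-time convergence whenever the bodies are jointly stoppable. Otherwise even a centralized scheme cannot give local stability with finite-time convergence (Theorem 1). The theorem covers every network of Lin et al. (2026).
2. For arbitrary masses and inertias, two nondegenerate reversible torques and one one-way thruster through the center of mass suffice. The thruster directions may differ between bodies (Theorem 2).
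3. For proportional inertia tensors and one matched reversible actuator per body, we give an exact algebraic criterion. Unless the inertia is spherical, almost every matched thruster placement satisfies it (Theorem 3). For the actuator layouts in items 2 and 3, strong connectivity is also necessary.

These gains have a cost. The law of Lin et al. (2026) is explicit, needs no inertia values and jumps finitely often. Ours is designed offline from the body models and the graph, its maneuvers come from an existence proof, and one body runs a periodic clock. We do not extend their velocity-free theorem.

Sections 2 and 3 set up the problem. Section 4 constructs the maneuvers, and Section 5 gives the feedback and the main theorem. Sections 6 and 7 treat specific actuator layouts. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. We write $\operatorname{ri}U$ for the relative interior of a convex set $U$, and $\operatorname{sat}_r$ for projection onto the closed ball of radius $r$ about the origin. For a quadratic map $Q$, the symmetric bilinear map $Q(\cdot,\cdot)$ satisfies $Q(\xi,\xi)=Q(\xi)$.

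### 2.2 Special Euclidean Group SE(3)

A pose $X$ and a body velocity $\xi=(\omega,v)\in\mathbb R^6$ are represented by
$$X=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad \xi^\wedge=\begin{bmatrix}\omega^\times&v\\0&0\end{bmatrix},$$
where $R\in\mathrm{SO}(3)$ and $\omega^\times y=\omega\times y$. Define
$$d(X,X')=\big(\angle(R^\top R')^2+\|p-p'\|^2\big)^{1/2},\qquad |X|=d(X,I_4),$$
where $\angle\in[0,\pi]$ is the rotation angle. This is the left-invariant Riemannian distance for which a curve $\dot X=X\xi^\wedge$ has speed $\|\xi\|$. Any two poses are joined by a minimizing geodesic.

### 2.3 Graph Theory

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$, with $N\ge2$. An edge from $j$ to $i$, written $j\in\mathcal N_i$, lets body $i$ measure $X_j^{-1}X_i$ and read the controller variables of body $j$. The Laplacian is given by $(\mathcal Lz)_i=\sum_{j\in\mathcal N_i}(z_i-z_j)$.

The graph is *strongly connected* if there is a directed path from every vertex to every other. In that case all entries of $\exp(-t\mathcal L)$ are positive for $t>0$. Every connected undirected graph is strongly connected.

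### 2.4 Hybrid Systems Framework

We use the solution concept of Goebel et al. (2012). Their *hybrid basic conditions* hold if the flow and jump sets are closed, the flow map is continuous, and the jump map is nonempty, locally bounded and has closed graph on the jump set. Here a compact set is *GAS* if it is Lyapunov stable and every maximal solution is complete and converges to it.

## 3. Problem statement

The bodies obey
$$\dot X_i=X_i\xi_i^\wedge,\qquad \dot\xi_i=Q_i(\xi_i)+\mathbb I_i^{-1}u_i,\qquad u_i\in U_i,\tag{1}$$
where $\mathbb I_i=\operatorname{blkdiag}(J_i,m_iI_3)$ is symmetric positive definite and
$$Q_i(\omega,v)=(q_i(\omega),\,v\times\omega),\qquad q_i(\omega)=J_i^{-1}(J_i\omega\times\omega).$$
The set $U_i\subset\mathbb R^6$ of available torque-force pairs is a closed convex cone. A reversible actuator contributes a line to it, and a one-way actuator contributes a ray. The model of Lin et al. (2026) is the case $U_i=\mathbb R^6$. An input is *admissible* if it is locally integrable and takes values in $U_i$.

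System (1) is invariant under left multiplication of the pose. Moreover, for each $\lambda\ne0$, the transformation
$$(X(t),\xi(t),u(t))\mapsto(X(\lambda t),\lambda\xi(\lambda t),\lambda^2u(\lambda t))\tag{2}$$
preserves admissible motions. Taking $\lambda=-1$ shows that a motion can be retraced, even with one-way actuators.

Define the spread and the synchronization error by
$$D=\max_{i,j}d(X_i,X_j),\qquad H=D+\max_i\|\xi_i\|.$$
We have $\frac{d}{dt}\xi_i^\top\mathbb I_i\xi_i=2\xi_i^\top u_i$ and $\dot D\le2\max_i\|\xi_i\|$ almost everywhere. Hence solutions do not escape in finite time, and there is $C\ge1$, depending only on the $\mathbb I_i$, such that
$$H(t)\le C\Big(H(t')+\max_i\int_{t'}^t\|u_i\|\Big),\qquad t'\le t\le t'+1.\tag{3}$$

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

**Assumption 2 (joint stoppability).** For every $\varepsilon>0$ there is $\delta>0$ with the following property. From each state with $H\le\delta$, some admissible inputs bring all bodies to rest in finite time while keeping $D\le\varepsilon$.

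Assumption 2 is local and concerns open-loop inputs only. The bodies may travel far, and they need not stop at the same pose. Our objective is a distributed feedback that makes synchronized rest, $H=0$, GAS and reaches it in finite time.

For the converse results we allow very general controllers. A *scheme* is any rule that, with a fixed initialization of its internal variables, generates admissible inputs for all $t\ge0$. It *synchronizes locally* if, for every $\varepsilon>0$, all its motions with sufficiently small $H(0)$ satisfy $H\le\varepsilon$ and $H\to0$. It does so *in finite time* if $H$ also vanishes from some time on.

A scheme is *distributed* if information travels only along edges. In particular, when there is no directed path from $i$ to $j$, the possible motions of body $j$ do not depend on the initial state of body $i$.

## 4. Maneuver design on $\mathrm{SE}(3)\times\mathbb R^6$

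### 4.1 Correcting the Motion of One Body

We drop the index $i$ and write $o=(I_4,0)$. A subspace $Z\subset\mathbb R^6$ is *invariant* if $Q(Z)\subset Z$, or equivalently $Q(Z,Z)\subset Z$. The cone $U$ is *generating* if no proper invariant subspace contains $\mathbb I^{-1}U$.

The second part of the next lemma adapts the nonsingular-control argument of Coron (1992) and Sontag (1992, 1995) to inputs in a cone.

**Lemma 1.**

1. *If $U$ is not generating, there are arbitrarily small velocities from which the body cannot be stopped in finite time.*
2. *If $U$ is generating, there are arbitrarily small continuous inputs $u^\circ:[0,1]\to U$ with the following property. Let $\bar u$ be an admissible extension of $u^\circ$ to $[0,T]$, with $T>1$, that takes $o$ to $x^*$. For every $\eta>0$ there are a neighborhood $B$ of $o$ and a continuous map $\upsilon:[0,T]\times B\to U$ such that, for all $x\in B$, the input $\upsilon(\cdot,x)$ takes $x$ to $x^*$ and*
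$$\upsilon(T,x)=0,\qquad\|\upsilon(\cdot,x)-\bar u\|_{L^1}\le\eta.$$

*Proof.* See Appendix A.

### 4.2 Maneuvers for the Group

Maneuvers are indexed by a *level* $r\in\Lambda=\{0\}\cup\{2^k:k\in\mathbb Z\}$, which serves as an upper bound on the error.

**Lemma 2.** *Under Assumption 2, there is $\delta_*>0$ for which the following holds. Put*
$$K_r=\{(E,\xi)\in\mathrm{SE}(3)\times\mathbb R^6:\ |E|\le\min\{r,\delta_*\},\ \|\xi\|\le r\}.$$
*For each level $r>0$ there are numbers $T_r>0$ and $\varepsilon_r\ge r$, and continuous maps $\upsilon_{i,r}:[0,\infty)\times K_r\to U_i$ vanishing for $t\ge T_r$, such that:*

1. *If $H(0)\le r$ and $x_i=(E_i,\xi_i(0))\in K_r$ for all $i$, then the inputs $\upsilon_{i,r}(t,x_i)$ bring each body $i$ to rest at $X_i(0)E_i^{-1}$ at time $T_r$, and $H(t)\le\varepsilon_r$ for all $t\ge0$.*
2. *$T_r\sup\|\upsilon_{i,r}\|\le\varepsilon_r$.*
3. *$\varepsilon_r\to0$ and $T_r\to\infty$ as $r\to0$.*

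*Proof.* See Appendix B.

At level zero we set $K_0=\{o\}$, $\upsilon_{i,0}=0$, $\varepsilon_0=0$ and $1/T_0=0$.

Once the level and starting time are shared, each body computes its input from its own sample $x_i$ alone. This makes a distributed implementation possible, although the inputs in Assumption 2 may depend on the entire state.

## 5. Hybrid pose synchronization scheme

Fix a directed spanning tree rooted at body 1. Let $\nu(i)\in\mathcal N_i$ be the parent of $i\ne1$, and put $\nu(1)=1$. Body $i$ measures its velocity and its pose relative to its parent, and forms a local error:
$$\bar X_i=X_{\nu(i)}^{-1}X_i,\qquad h_i=|\bar X_i|+\|\xi_i\|.$$
The triangle inequality along the tree gives $\max_ih_i\le H\le\sum_ih_i$.

Each body stores a mode $\sigma_i\in\{0,1\}$, a level $r_i\in\Lambda$, a timer $s_i\in[0,1]$, a sample $\hat x_i\in K_{r_i}$ and an error monitor $z_i\ge0$. Body 1 also has a clock $\theta\in[0,1]$. Only $\sigma_i$, $r_i$ and $z_i$ are communicated.

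Flow is allowed when $\sigma_i=\sigma_{\nu(i)}$ for every $i$. During flow, $\sigma_i,r_i,\hat x_i$ are constant and
$$\begin{aligned}
u_i&=\sigma_i\,\upsilon_{i,r_i}(-T_{r_i}\log_2s_i,\ \hat x_i),\\
\dot s_i&=-(\ln2)\,s_i/T_{r_i},\qquad \dot\theta=1,\\
\dot z_i&=h_i+r_i-z_i-\sum_{j\in\mathcal N_i}(z_i-z_j),
\end{aligned}\tag{4}$$
with $u_i=0$ if $r_i=0$ or $s_i=0$. The first argument of $\upsilon_{i,r_i}$ increases at unit rate, and the maneuver is over when $s_i\le1/2$.

Body $i$ has two updates. The update *start($r$)* sets
$$\sigma_i^+=1,\quad r_i^+=r,\quad s_i^+=1,\quad z_i^+=0,\quad \hat x_i^+=(E_i,\operatorname{sat}_r\xi_i),$$
where $E_i$ is any pose satisfying
$$|E_i|=\min\{|\bar X_i|,r,\delta_*\},\qquad|\bar X_iE_i^{-1}|=|\bar X_i|-|E_i|.\tag{5}$$
Thus the destination $X_iE_i^{-1}$ is one step along a minimizing geodesic toward the parent. The update *stop* sets $\sigma_i^+=r_i^+=z_i^+=0$ and $\hat x_i^+=o$.

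Choose a gain $g\ge2C/\gamma$, where
$$\gamma=\min\big\{[\exp(-t(I_N+\mathcal L))]_{1j}:\ \tfrac12\le t\le1,\ 1\le j\le N\big\}>0.$$
Body 1 jumps when $\theta=1$, an event that we call a *tick*. It sets $\theta^+=0$ and takes any action whose condition holds in the following table.

| Condition | Action |
|---|---|
| $\sigma_1=0$ | start($r$), with $r\in\Lambda$ and $r/2\le gz_1\le r$ |
| $\sigma_1=1$, and either $s_1\le1/2$ or $z_1\ge3\varepsilon_{r_1}$ | stop |
| $\sigma_1=1$, $s_1\ge1/2$ and $z_1\le3\varepsilon_{r_1}$ | continue, with no further change |

A body $i\ne1$ jumps when $\sigma_i\ne\sigma_{\nu(i)}$. It applies start($r_{\nu(i)}$) if $\sigma_{\nu(i)}=1$, and stop otherwise. Enabled bodies jump one at a time, in any order.

Since $\dot{\bar X}_i=\bar X_i\xi_i^\wedge-\xi_{\nu(i)}^\wedge\bar X_i$, the closed loop is autonomous in the relative poses, the velocities and the controller variables. In these coordinates the set
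$$\mathcal A=\{\bar X_i=I_4,\ \xi_i=0,\ r_i=z_i=0\ \text{ for all }i\}$$
is compact. On $\mathcal A$, the error $H$ and all inputs vanish.

**Lemma 3.** *Under Assumptions 1 and 2, the closed loop satisfies the hybrid basic conditions, and every maximal solution exists for all $t\ge0$. Jumps occur only at $t=0$ and at ticks, with finitely many at each instant. If body 1 starts or stops at a time $t>0$, every other body does the same exactly once at that time, with the same level.*

*Proof.* See Appendix C.

The main result is the following.

**Theorem 1.** *Consider the bodies (1) under Assumption 1.*

1. *If they are jointly stoppable, then $\mathcal A$ is GAS for the closed loop above. Every maximal solution, with arbitrary initial controller variables, reaches $\mathcal A$ in finite time and remains there.*
2. *If they are not jointly stoppable, then no scheme, distributed or centralized, synchronizes them locally in finite time.*

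*Proof.* See Appendix D.

**Remark 1.** The monitor has two roles. It supplies body 1 with a bound on the error of the whole network. It also interrupts a slow maneuver that was initialized incorrectly, before the bodies drift apart. By Lemma 3 and compactness of $\mathcal A$, the stability is semiglobally and practically robust to small perturbations (Goebel et al., 2012, Chapter 7).

## 6. Pose synchronization with few actuators

We say that a body *cannot be held* if there are $\varepsilon>0$ and arbitrarily small initial velocities for which no admissible input gives both $d(X(t),X(0))\le\varepsilon$ for all $t$ and $\xi\to0$. No feedback can asymptotically stabilize such a body at a fixed pose.

Call a subspace $\mathcal T_i\subset\mathbb R^3$ of torques *nondegenerate* if it is $\mathbb R^3$, or if it is a plane containing some $\tau$ with $\tau\times J_i^{-1}\tau\notin\mathcal T_i$. Two principal axes with unequal moments span such a plane.

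**Theorem 2.** *Let the masses and inertias be arbitrary. Suppose that $U_i\supset\mathcal T_i\times\mathbb R_{\ge0}n_i$ for every $i$, with $\mathcal T_i$ nondegenerate and $n_i\ne0$.*

1. *The bodies are jointly stoppable, so Theorem 1(1) applies on every strongly connected graph.*
2. *If $U_i=\mathcal T_i\times\mathbb R_{\ge0}n_i$ for every $i$, then no body can be held, and a distributed scheme can synchronize locally only if $\mathcal G$ is strongly connected.*

*Proof.* See Appendix E.

Part 1 includes fully actuated bodies.

Next suppose that each body has one reversible actuator. We call the bodies *matched* if
$$J_i=\kappa_iJ,\qquad \mathbb I_i^{-1}U_i=\mathbb Ry,\qquad y=(a,b)\ne0,\tag{6}$$
for a common $J$ and $y$. The masses and the factors $\kappa_i>0$ are arbitrary. Matched bodies share the maps $Q$ and $q$. In principal axes, $J=\operatorname{diag}(A_1,A_2,A_3)$ and
$$q(\omega)=(c_1\omega_2\omega_3,\ c_2\omega_3\omega_1,\ c_3\omega_1\omega_2),$$
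with $c_1=(A_2-A_3)/A_1$ and $c_2,c_3$ obtained cyclically.

**Theorem 3.** *For matched bodies, a distributed hybrid feedback giving GAS of synchronized rest with finite-time convergence exists if and only if $\mathcal G$ is strongly connected and*
$$\Delta:=\prod_{1\le k<l\le3}(c_ka_l^2-c_la_k^2)\ne0,\qquad b\times Ja\ne0.\tag{7}$$
*When (7) holds, no body can be held.*

*Proof.* See Appendix G.

The first inequality expresses the classical controllability condition for Euler's equations with one torque (see Crouch, 1984). The second says that the force and torque of the actuator are linearly independent. It holds for every thruster whose line of action misses the center of mass. If $J$ is not a multiple of $I_3$, at most one $c_k$ vanishes, so $\Delta$ is a nonzero polynomial in $a$. Almost every matched thruster placement then satisfies (7).

The next lemma is used in the proof of Theorem 3, and it also shows that matching cannot simply be omitted. It is a two-body version of the known obstruction caused by a definite quadratic form (cf. Bullo and Lewis, 2005).

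**Lemma 4.** *Let $\mathbb I_i^{-1}U_i=\mathbb Ry_i$ for $i=1,2$. Suppose that a unit vector $\ell$, orthogonal to $y_1$ and $y_2$, satisfies $\ell^\top Q_1(y_1)>0$. Suppose also that $\ell^\top Q_2(y_2)<0$ or $y_2=0$. Then there is $\varepsilon>0$ such that no motion starting from*
$$X_1=X_2,\qquad\xi_1=\lambda\ell,\qquad\xi_2=0,\qquad\lambda>0,$$
*satisfies both $d(X_1,X_2)\le\varepsilon$ for all time and $(\xi_1,\xi_2)\to0$.*

*Proof.* See Appendix F.

**Remark 2.** Suppose that $y_1=y_2=y=(a,b)$, with $a\times b\ne0$, but $q_1(a)\ne q_2(a)$. Then $y,Q_1(y),Q_2(y)$ are linearly independent, so a vector $\ell$ as in Lemma 4 exists. No scheme synchronizes this pair locally, however small the mismatch.

## 7. Examples

The six bodies simulated by Lin et al. (2026) have $J_i=\operatorname{diag}(0.032,0.030,0.061)+0.02\,iI_3$. Keep only the torques about $e_1$ and $e_3$, and one one-way thruster through each center of mass. The first and third moments differ, so Theorem 2 gives GAS and finite-time convergence on their graph with three actuators per body instead of six.

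For a one-actuator example, let $J_i=\kappa_i\operatorname{diag}(2,3,4)$. Mount a reversible thruster along $e_3$ at the point $(\kappa_i/m_i)(1,1,0)$. Then (6) holds with $a=(\frac12,-\frac13,0)$ and $b=e_3$. Here $\Delta=-1/2592$ and $b\times Ja=(1,1,0)$. By Theorem 3, these bodies can be globally synchronized in finite time exactly on the strongly connected graphs.

## 8. Conclusion

For known rigid bodies on a strongly connected graph, GAS pose synchronization with finite-time convergence is possible exactly when the bodies can brake without drifting apart. This includes networks in which no member can hold a pose by itself. An algebraic test of joint stoppability for arbitrary unmatched actuators, and a velocity-free version of the scheme, remain to be found.

## Appendix

### A. Proof of Lemma 1

*Part 1.* Let $Z$ be a proper invariant subspace containing $\mathbb I^{-1}U$. The velocity equation restricts to $Z$. By uniqueness, a solution that reaches $0$ lies in $Z$ at all earlier times. Velocities outside $Z$ therefore cannot be stopped in finite time.

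*Part 2.* For now, allow inputs in $V=\operatorname{span}U$. Let $\Phi_t(x,u)$ be the state at time $t$. By standard dependence theorems, $\Phi_t$ is $C^1$ in the initial state and in $u\in L^1$, and the whole trajectory depends continuously on them. It is analytic in any finite set of parameters on which $u$ depends affinely.

Write $F_0=(X\xi^\wedge,Q(\xi))$ and $y^\uparrow=(0,y)$. Then
$$[y^\uparrow,F_0]=(Xy^\wedge,2Q(y,\xi)),\qquad[\tilde y^\uparrow,[y^\uparrow,F_0]]=2Q(y,\tilde y)^\uparrow.\tag{8}$$
Since $U$ is generating, the Lie ideal generated by the input fields contains $y^\uparrow$ for every $y\in\mathbb R^6$. By the first identity, this ideal spans every tangent space. For a complete analytic system, this rank condition implies that the set reached from $o$ at time $1$ by piecewise constant inputs has nonempty interior (Sussmann and Jurdjevic, 1972).

That set is a countable union of images of smooth maps of the input values and switching times. By Sard's theorem, one of these maps has rank $12$ at some point. Let $P(t)$ be the linearized flow from time $t$ to time $1$ along the corresponding motion. Every partial derivative of the map lies in
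$$\operatorname{span}\{P(t)(\mathbb I^{-1}w)^\uparrow:\ t\in[0,1],\ w\in V\}.$$
This span is therefore the whole tangent space. It equals the set of endpoint variations produced by continuous $V$-valued input variations supported in $(0,1)$. Choose twelve such variations $\varphi_1,\dots,\varphi_{12}$ with independent effects.

Let $\mathcal D(u)$ be the Jacobian determinant at $w=0$, in a left-invariant frame, of
$$w\mapsto\Phi_1\Big(o,\ u+\sum_lw_l\varphi_l\Big).$$
It is continuous on $L^1$ and not identically zero. Hence $\mathcal D(u^1)\ne0$ for some continuous $u^1$. Take an arbitrarily small constant $u^0\in\operatorname{ri}U$. The function $\alpha\mapsto\mathcal D(u^0+\alpha(u^1-u^0))$ is analytic on $\mathbb R$ and nonzero at $\alpha=1$. For a suitable small $\alpha$, the input $u^\circ=u^0+\alpha(u^1-u^0)$ is thus small, takes values in $\operatorname{ri}U$, and has $\mathcal D(u^\circ)\ne0$.

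Now let $\bar u$ extend $u^\circ$, and extend each $\varphi_l$ by zero. The flow from time $1$ to time $T$ is a diffeomorphism. The implicit function theorem therefore gives a continuous $w(x,u)$ near $(o,\bar u)$, with $w(o,\bar u)=0$, such that
$$\Phi_T\Big(x,\ u+\sum_lw_l(x,u)\varphi_l\Big)=x^*.$$
Because $U$ is a closed convex cone, $\bar u$ can be approximated in $L^1$ by a continuous $U$-valued input $u$ that equals $u^\circ$ on $[0,1]$ and vanishes at $T$. Put $\upsilon(\cdot,x)=u+\sum_lw_l(x,u)\varphi_l$. The set $u^\circ([0,1])$ is a compact subset of $\operatorname{ri}U$. Hence $\upsilon$ is $U$-valued and satisfies the $L^1$ bound once $u$ is close enough to $\bar u$ and $B$ is small enough. ∎

### B. Proof of Lemma 2

By Assumption 2 and Lemma 1(1), every $U_i$ is generating.

*Nominal loops.* Fix $n\ge1$, and let $\delta\le1/n$ correspond to $\varepsilon=1/n$ in Assumption 2. Start all bodies at $o$. On $[0,1]$, apply inputs $u_i^\circ$ from Lemma 1, small enough that $H\le\delta$. Next use Assumption 2 to stop all bodies while keeping $D\le1/n$. Finally retrace the entire motion by (2).

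This gives admissible inputs $\bar u_i$ on a common interval $[0,T^{(n)}]$, with $T^{(n)}>1$. They take each body from $o$ back to $o$, and $D\le1/n$ throughout.

*Corrections.* Apply Lemma 1(2) to each $\bar u_i$, with $x^*=o$. Denote the resulting maps by $\upsilon_i^{(n)}$, and extend them by zero after $T^{(n)}$. They are defined on $\{|E|\le\delta_n,\ \|\xi\|\le\delta_n\}$ for some $\delta_n>0$.

Suppose that body $i$ starts at $(X_i(0),\xi_i(0))$ and uses the sample $(E_i,\xi_i(0))$. By left invariance, $E_iX_i(0)^{-1}X_i(t)$ is the pose of a motion that starts at this sample. Hence the body ends at rest at $X_i(0)E_i^{-1}$.

Normalize $X_1(0)=I_4$ by a common left multiplication. If $D(0)\le\delta_n$, each initial state is close to $o$, and each input is within $\eta$ of $\bar u_i$ in $L^1$. Taking $\eta$ and then $\delta_n$ small enough keeps each pose within $1/(2n)$ of its nominal loop. Thus $D\le2/n$ throughout. By compactness, the maps $\upsilon_i^{(n)}$ and the speeds along these motions are bounded by some $M_n$.

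*Scaling.* Set $\delta_*=\delta_1$ and define
$$\upsilon_{i,r}(t,(E,\xi))=\lambda^2\upsilon_i^{(n)}(\lambda t,(E,\xi/\lambda)),\qquad T_r=T^{(n)}/\lambda,$$
with $n$ and $\lambda$ chosen as follows. For all sufficiently small $r<1$, take $\lambda=\sqrt r$, and let $n=n(r)$ tend to infinity as $r\to0$ so slowly that
$$\sqrt r\le\delta_n,\qquad\sqrt r\,M_nT^{(n)}\le1/n.$$
For the remaining levels, take $n=1$ and $\lambda=r/\delta_1$. In both cases the map is defined on all of $K_r$, and (2) gives the endpoint claimed in part 1.

Let $\varepsilon_r$ be the largest of $r$, the numbers $T_r\sup\|\upsilon_{i,r}\|$, and the supremum of $H$ over the motions in part 1. It is finite by compactness. For small $r$, the choices above give $\varepsilon_r\le\max\{r,3/n(r)\}$ and $T_r\ge r^{-1/2}$. This proves all three parts. ∎

### C. Proof of Lemma 3

The set $\{(r,x):r\in\Lambda,\ x\in K_r\}$ is closed. Hence the state space, the flow set and the jump set are closed. Positive levels are isolated in $\Lambda$, and (4) is continuous at each of them. As $r\to0$, Lemma 2 gives $1/T_r\to0$ and $\sup\|\upsilon_{i,r}\|\to0$. The flow map is therefore continuous at level zero as well.

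The function $r\mapsto\varepsilon_r$ is continuous on $\Lambda$, so every update is defined by closed conditions. The jump map is a finite union of these updates and has closed graph. It is nonempty because the table covers all cases and minimizing geodesics give solutions of (5). It is locally bounded because each new level is zero, is copied, or is at most $2gz_1$.

Body 1 jumps at most once at any instant. After another body jumps, its mode agrees with that of its parent, and it can jump again only if the parent does. Induction along the tree shows that there are finitely many jumps at each instant. Afterwards all modes agree and $\theta<1$, so no jump is enabled before the next tick. The inputs are bounded on this interval, and (3) excludes escape. Maximal solutions therefore exist for all $t\ge0$.

At a tick $t>0$, all modes agree before body 1 jumps. A change of mode thus passes down the tree exactly once and carries the level with it. ∎

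### D. Proof of Theorem 1

If a scheme synchronizes locally in finite time, its inputs satisfy Assumption 2. This proves part 2. We turn to part 1.

*Monitor estimates.* During flow, $\dot z=-(I_N+\mathcal L)z+w$, where $w_i=h_i+r_i$. Jumps never increase any $z_i$. The maximum principle gives
$$\max_iz_i(t)\le\max\Big\{\max_iz_i(t'),\ \sup_{[t',t]}\big(H+\max_ir_i\big)\Big\}.\tag{9}$$
Just before a tick $t\ge1$, variation of constants and $\sum_iw_i\ge H$ give
$$z_1(t)\ge\gamma\int_{t-1}^{t-1/2}H.$$
Hence $H(t')\le2z_1(t)/\gamma$ for some $t'\in[t-1,t-\frac12]$. By (3),
$$H(t)\le gz_1(t)+C\max_i\int_{t-1}^t\|u_i\|.\tag{10}$$

The set $\mathcal A$ is forward invariant. Indeed, inputs and monitors stay zero there, and only level zero can be selected.

*Episodes.* An *episode* is a maximal part of a solution on which $\sigma_1=1$. Suppose that the first episode never ends. Then $r_1=0$, since otherwise $s_1$ eventually falls below $1/2$. Continuation now requires $z_1=0$ at every later tick. Positivity of $\exp(-t(I_N+\mathcal L))$ forces $z=w=0$ between those ticks, so the solution has reached $\mathcal A$.

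Every later episode is preceded by one time unit with zero inputs. By Lemma 3, all bodies start it simultaneously with the same level $r$. By (10),
$$H\le gz_1\le r$$
just before the start. If $r=0$, the start updates put the solution in $\mathcal A$.

If $r>0$, the velocity saturation is inactive and Lemma 2(1) applies. The monitors start at zero, so (9) gives $z_1\le\varepsilon_r+r<3\varepsilon_r$. The episode therefore ends, and does so only after the maneuver is complete. At that point all bodies are at rest, and body 1 is back at its starting pose. Each other body has moved the distance $\min\{|\bar X_i|,\delta_*\}$ along a minimizing geodesic toward the starting pose of its parent.

*Finite-time convergence.* After the second episode, the bodies stay at rest between episodes, and the resting pose of body 1 never changes. Once the resting pose of a parent is constant, its child reaches that pose in finitely many episodes and returns to it after every later one. By induction along the tree, $H=0$ after finitely many episodes. The stop updates then put the solution in $\mathcal A$.

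*Stability.* Put $\mu=H+\max_ir_i+\max_iz_i$. This function is continuous, has compact sublevel sets, and vanishes exactly on $\mathcal A$. We show that on each of three kinds of segment, the supremum of $\mu$ tends to zero uniformly with its initial value $\mu_0$.

- The jumps at one instant leave $H$ unchanged, do not increase $z$, and produce levels at most $\max\{1,2g\}\mu_0$.
- An interval with $\sigma_1=0$ has length at most one, zero inputs and constant levels. The claim follows from (3) and (9).
- Consider the flow intervals of any episode, including the first. The levels are constant, though possibly different. Put $\bar\varepsilon=\sup_{r\le\mu_0}\varepsilon_r$, which tends to zero with $\mu_0$. By Lemma 2(2), each body has $\int\|u_i\|\le\bar\varepsilon$ over the episode. Inequality (3) bounds $H$ during the first two time units. Any later time lies within one unit after a tick at which body 1 continued, and the unit interval before that tick belongs to the episode. At that tick $z_1\le3\bar\varepsilon$, so (10) gives $H\le(3g+C)\bar\varepsilon$. Now (3) bounds $H$ until the next tick, and (9) bounds $z$.

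Fix $\varepsilon\in(0,\delta_*]$. Composing finitely many of these bounds shows that, if $\mu(0)$ is small enough, then $\mu\le\varepsilon$ through the first $N$ episodes and their stop updates. In episodes $2,\dots,N$, each body thus moves exactly to the starting pose of its parent, unless $\mathcal A$ has already been reached. The tree has depth at most $N-1$, so the solution is in $\mathcal A$ by the end of episode $N$. Hence $\mu\le\varepsilon$ for all time. ∎

### E. Proof of Theorem 2

*Part 1.* With torques in a nondegenerate subspace, the attitude dynamics are small-time locally controllable at rest. This is immediate for $\mathbb R^3$. For a nondegenerate plane it is the theorem of Keraï (1995); see also Coron (2007, Chapter 3).

By left invariance, for each $\varepsilon>0$ there is therefore $\eta>0$ with the following property. Any of the bodies, starting within angle $\eta$ of any attitude $R$ with $\|\omega\|\le\eta$, can be driven to $(R,0)$ in unit time by pure torques while staying within angle $\varepsilon$ of $R$.

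Let $H(0)\le\delta\le\eta$. First drive every attitude to $R_1(0)$, with zero angular velocity. Then do the following for $i=1,\dots,N$ in turn, skipping any body with $\dot p_i=0$. Move all bodies through the same sequence of at most $\lceil\pi/\eta\rceil$ resting attitudes, ending at an attitude $R$ for which $Rn_i$ is opposite to $\dot p_i$. Then fire thruster $i$ for one time unit, with the constant force that cancels $\dot p_i$.

All bodies are at rest by time $T=1+N(\lceil\pi/\eta\rceil+1)$. Pure torques do not change inertial linear velocities, so $\|\dot p_j\|\le\delta$ throughout. Hence $D\le2\varepsilon+(1+2T)\delta$, which is at most $3\varepsilon$ for small $\delta$. This proves Assumption 2.

*Part 2.* We have $m_i\ddot p_i\in\mathbb R_{\ge0}R_in_i$. Start with $X_i=I_4$, $\omega_i=0$ and $\dot p_i=\lambda n_i$, where $\lambda>0$. While $\angle(R_i)\le\pi/2$, we have $n_i^\top R_in_i\ge0$, so $n_i^\top\dot p_i$ cannot decrease. Thus body $i$ cannot be held.

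Suppose that there is no directed path from some $i$ to some $j$, and that a distributed scheme synchronizes locally. Start all bodies at the same pose, with all except body $i$ at rest. If $\xi_i(0)=0$, stability forces body $j$ to stay at rest. Its possible motions do not depend on $\xi_i(0)$, so it stays at rest for every $\xi_i(0)$. Local synchronization would then hold body $i$, a contradiction. ∎

### F. Proof of Lemma 4

Write $\xi=(\xi_1,\xi_2)$, and let $\zeta$ be its projection onto the orthogonal complement of $\mathbb Ry_1\times\mathbb Ry_2$. Put $W=\ell^\top(\xi_1-\xi_2)$. Neither $\dot\zeta$ nor $\dot W$ involves the inputs. The quadratic form
$$\dot W=\ell^\top\big(Q_1(\xi_1)-Q_2(\xi_2)\big)$$
is positive definite on $\{\zeta=0\}$. Hence there are $\alpha,M>0$ with
$$\dot W\ge2\alpha\|\xi\|^2-M\|\zeta\|^2,\qquad|\dot W|\le M\|\xi\|^2,\qquad\|\dot\zeta\|\le M\|\xi\|^2.$$

Suppose that $d(X_1,X_2)\le\varepsilon\le1$ for all time. Let $\chi^\wedge=\log(X_2^{-1}X_1)$ and $\phi=\ell^\top\chi$. The derivative $\dot\chi$ is linear in $\xi$, depends smoothly on $\chi$, and equals $\xi_1-\xi_2$ at $\chi=0$. After enlarging $M$, independently of $\varepsilon$, we therefore have
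$$|\phi|\le M\varepsilon,\qquad|\dot\phi-W|\le M\varepsilon\|\xi\|.$$
Set $\beta=\min\{1/2,\alpha/M\}$ and $K=4M/\beta^2$. Choose $\varepsilon$ so that $KM\varepsilon\le1$ and $KM\varepsilon(M+2)\le\alpha$. Consider the locally absolutely continuous function
$$\Psi=(1+K\phi)W-\beta\|\zeta\|.$$
Since $0\le1+K\phi\le2$, the inequality $\Psi>0$ implies $2W>\beta\|\zeta\|$, and so $KW^2\ge M\|\zeta\|^2$. Using $|W|\le2\|\xi\|$, we obtain almost everywhere on $\{\Psi>0\}$
$$\dot\Psi\ge KW^2-M\|\zeta\|^2+\big(2\alpha-KM\varepsilon(M+2)-\beta M\big)\|\xi\|^2\ge0.$$
Thus $\Psi(t)\ge\Psi(0)=(1-\beta)\lambda>0$ for all $t$, which is incompatible with $\xi\to0$. ∎

### G. Proof of Theorem 3

*Step 1: the actuator is generating if and only if (7) holds.* We first show that
$$\det[\,a,\ q(a),\ 2q(a,q(a))\,]=\Delta.\tag{11}$$
Both sides are polynomials in $a$ and $c$, so we may assume that all $a_k,c_k$ are nonzero. Put $x_k=a_k^2/c_k$, $P=a_1a_2a_3$ and $\Gamma=c_1c_2c_3$. Row $k$ of the matrix is
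$$a_k\big(1,\ P/x_k,\ \Gamma(x_1+x_2+x_3-x_k)\big).$$
Since $x_1x_2x_3=P^2/\Gamma$, the Vandermonde formula gives the determinant $\Gamma^2\prod_{k<l}(x_l-x_k)=\Delta$.

Assume (7), and let $Z$ be an invariant subspace containing $y$. By (11), its projection onto the angular velocities is all of $\mathbb R^3$. The identity
$$2Q((0,f),(\omega,v))=(0,f\times\omega)$$
shows that $\{f:(0,f)\in Z\}$ is closed under cross products with all vectors. It is therefore $\mathbb R^3$ or $\{0\}$. In the first case $Z=\mathbb R^6$.

In the second case $Z$ is the graph of a linear map $L$, and invariance means $L\omega\times\omega=Lq(\omega)$. Taking $\omega=e_k$ shows that $L=\operatorname{diag}(l_1,l_2,l_3)$. The identity then becomes
$$\begin{bmatrix}-c_1&1&-1\\-1&-c_2&1\\1&-1&-c_3\end{bmatrix}\begin{bmatrix}l_1\\l_2\\l_3\end{bmatrix}=0.$$
The principal $2\times2$ minors are $1+c_kc_l$. They cannot all vanish, since that would give $(c_1c_2c_3)^2=-1$. The kernel thus has dimension at most one, and it contains $(A_1,A_2,A_3)$. Hence $L$ is a multiple of $J$, and $b=La$ contradicts (7).

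Conversely, suppose that $\Delta=0$, say $c_1a_3^2=c_3a_1^2$. Then $S=\operatorname{span}\{e_2,(a_1,0,a_3)\}$ satisfies $q(S)\subset S$, so $S\times\mathbb R^3$ is a proper invariant subspace containing $y$. If $\Delta\ne0$ but $b\times Ja=0$, then $b=\kappa Ja$ for some $\kappa$, and the graph of $\kappa J$ is such a subspace.

*Step 2: sufficiency.* Assume (7). After normalizing the scalar inputs, every body obeys $\dot\xi=Q(\xi)+yw$, with $w\in\mathbb R$. We use the following theorem (Bonnard, 1981; see also Crouch, 1984). An analytic control-affine system on a connected manifold, with unconstrained inputs, is controllable if its Lie algebra has full rank everywhere and the Poisson-stable points of its drift are dense.

The rank condition follows from Step 1 and the second identity in (8). The field $Q$ is divergence-free and preserves the positive definite form $\omega^\top J\omega+\|v\|^2$. Poincaré's recurrence theorem therefore gives the density condition. Hence every velocity can be driven to zero in finite time.

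Take $u^\circ$ from Lemma 1(2), and extend it to an input $\bar u$ that takes $o$ to a state $x^*$ at rest. By (6), every body can execute this same motion. Given an initial state with small $H$, normalize $X_1(0)=I_4$, and let each body apply the corrected input of Lemma 1(2) for its own initial state. All bodies end at $x^*$. By continuous dependence, their poses stay within $\varepsilon/2$ of the nominal motion when $\eta$ and $H(0)$ are small enough. Thus Assumption 2 holds, and Theorem 1 gives the feedback on every strongly connected graph.

*Step 3: necessity.* If (7) fails, Step 1 and Lemma 1(1) exclude finite-time convergence. If (7) holds, then $Q(y)\notin\mathbb Ry$ by (11). Some unit vector $\ell\perp y$ therefore satisfies $\ell^\top Q(y)>0$. Lemma 4, applied with an unactuated second body at rest, shows that no body can be held. The last paragraph of Appendix E then shows that $\mathcal G$ must be strongly connected. ∎
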